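# A Cube-Root Threshold for Post-Selection Persistency in Nonparametric Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits nonparametric graphical models without computing a partition function. Tan, Lu, Zhang and Liu (2019) proved that a step of their layer-wise procedure, LASER, is persistent under the Fisher divergence if $\tau^4s^2\log d=o(n)$. Here $\tau$ is the constraint radius, $s$ is the size of the current support, and $d$ is the dimension. We determine how far this condition can be relaxed in high dimensions. Consider the pairwise step, with Sobolev order $m\ge4$, $\tau\ge1$ and $d\ge n^{1/3+\epsilon}$. It is persistent uniformly over the sampling density if and only if

$$\tau^3\log d=o(n)\qquad\text{and}\qquad d\,\tau^{3/(2m-2)}=o(n).$$

These conditions are necessary for every estimator with values in the same class. When $d\ge n^{2/3+\epsilon}$, they are necessary for all estimators, even if the model is correct. For $\tau\le n^{1-\epsilon}$ and $(n\tau)^{1/2+\epsilon}\le d\le n\tau$, we find the minimax rate up to constants. The cube-root threshold also holds at every higher order step when $d\le n^{2/3}$, for a fixed support of bounded degree that passes on at least $n^{1/3+\epsilon}$ variables.

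**Keywords:** Persistency, score matching, nonparametric graphical models, minimax lower bound, Fisher divergence

## 1. Introduction

An estimator is persistent if its risk approaches the smallest risk in a growing function class, whether or not the class contains the truth. A basic question is how fast the class may grow. Greenshtein and Ritov (2004) showed that least squares is persistent over $\ell_1$ balls of radius $o((n/\log d)^{1/4})$, and Ravikumar et al. (2009) obtained a fourth-root condition for sparse additive models. For linear regression under boundedness or tail conditions, the radius can in fact be of order $\sqrt n$, up to logarithms (Bartlett et al., 2012).

Tan et al. (2019) brought this question to graphical models. Their procedure, LASER, builds a smoothing spline ANOVA (SSANOVA) model for the log density, one order of interaction at a time. Each step minimizes the score matching loss of Hyvärinen (2005, 2007). The constraint, of radius $\tau$, combines a ridge term for the $s$ effects already selected with a group lasso term for the new candidates. Their Theorem 2 bounds the excess Fisher risk at step $r$ by

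$$O_P\left(\tau^2\sqrt{\frac{r^3s^2\log d}{n}}\right).\tag{1}$$

This is again a fourth-root condition. At the pairwise step $s=d$, so it also requires $d=o(\sqrt n)$.

Other work on score matching addresses different questions. Lin et al. (2016) and Janofsky (2018) proved consistency for sparse pairwise models under eigenvalue or incoherence conditions. Smedira et al. (2026) gave finite sample bounds for correctly specified polynomial families under $\ell_1$ constraints. Sriperumbudur et al. (2017) and Bonis et al. (2026) obtained nonparametric rates in fixed dimension, and Fan et al. (2026) studied density estimation and graph recovery by weighted score matching. Koehler et al. (2023) related the efficiency of score matching to isoperimetry. We are not aware of an improvement of (1), or of a lower bound on the admissible radius.

In this paper, we show that the critical radius in high dimensions is $(n/\log d)^{1/3}$. The exponent differs both from the one in (1) and from the one for regression. Informally, the reason is as follows. The loss is quadratic in first derivatives and linear in second derivatives. Therefore the gradient of the best function in an $\ell_1$ ball of radius $\tau$ has mean square $O(\tau)$, although it may be as large as $\tau$ pointwise. This gradient plays the role of the noise. A regression problem with radius $\tau$ and noise variance $\tau$ has risk $\tau^{3/2}\sqrt{\log d/n}$. We construct distributions for which this risk cannot be avoided, and we prove that LASER attains it in the regimes stated below.

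Section 2 gives the setup. Section 3 treats interactions of any fixed order, and Section 4 gives sharper results for pairwise models. Section 5 contains a discussion. All proofs are in the Appendix.

## 2. Layer-Wise Score Matching

### 2.1 Problem Setup and Notation

Fix integers $m$ and $r$ with $2\le r<2(m-2)$, the smoothness condition of Tan et al. (2019). Throughout, $n,d\ge3$, $\tau\ge1$, and $\epsilon\in(0,1)$ is fixed. Constants $c,C,C_0,\dots$ are positive and depend only on $m$, $r$ and $\epsilon$.

For $J\subseteq[d]$, let $\mathcal H_J$ consist of the functions in the Sobolev space $H^m([0,1]^J)$ that integrate to zero in each variable. Its norm is given by $\|g\|^2=\sum_{|a|\le m}\|\partial^ag\|_2^2$. If $|J|\le r$, Sobolev embedding shows that the derivatives of order at most two are uniformly bounded and equicontinuous over the unit ball of $\mathcal H_J$.

The support $\mathcal S$ entering step $r$ is a family of nonempty subsets of $[d]$, the largest of which have size $r-1$. Let $V$ be the union of its members of size $r-1$. The candidate set $\mathcal A=\sigma(\mathcal S)$ consists of all $r$-subsets of $V$. We write

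$$s=|\mathcal S|,\qquad k=|V|,\qquad D=\max_j|\{J\in\mathcal S:j\in J\}|,$$

and call $D$ the degree of the support. The function class at step $r$ is

$$\mathcal F=\Big\{f=\sum_{J\in\mathcal S\cup\mathcal A}f_J:\ f_J\in\mathcal H_J,\ \ \Omega(f):=\sum_{J\in\mathcal S}\|f_J\|^2+\sum_{J\in\mathcal A}\|f_J\|\le\tau\Big\}.$$

This is the class $\mathcal F^{(r)}$ of Tan et al. (2019), with the components centered under Lebesgue measure. We write $p_f\propto e^{-f}$.

Let $w(t)=t^2(1-t)^2$, which corresponds to the boundary weight of Janofsky (2018). The Fisher divergence and the scoring rule are

$$R(p,q)=\frac12\int p\sum_{j=1}^dw(x_j)\Big(\partial_j\log\frac pq\Big)^2dx,\qquad S(x,f)=\sum_{j=1}^d\Big\{\frac12w(x_j)(\partial_jf)^2-\partial_j\big(w(x_j)\partial_jf\big)\Big\}.$$

Let $\mathcal P$ be the set of continuously differentiable densities on $[0,1]^d$ with finite Fisher information. For $p\in\mathcal P$, integration by parts shows that $R(p,p_f)-\mathbb E_pS(X,f)$ does not depend on $f$.

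Given $n$ independent observations from $p$, let $\widehat f$ minimize $\sum_iS(X_i,f)$ over $\mathcal F$. This is the estimator analyzed in the proof of (1), and it is what we mean by LASER. We treat $\mathcal S$ as fixed. This is no restriction at the pairwise step, which is not preceded by any selection. At later steps, it covers supports selected on independent data.

### 2.2 Uniform Post-Selection Persistency

The excess risk of $f$ is

$$\mathcal E_p(f)=R(p,p_f)-\inf_{g\in\mathcal F}R(p,p_g)=\mathbb E_pS(X,f)-\inf_{g\in\mathcal F}\mathbb E_pS(X,g).\tag{2}$$

The last expression makes sense for every distribution on $[0,1]^d$. We compare three quantities:

$$\mathfrak L=\sup_{p\in\mathcal P}\mathbb E\,\mathcal E_p(\widehat f),\qquad \mathfrak M=\inf_{\widetilde f}\sup_{p\in\mathcal P}\mathbb E\,\mathcal E_p(\widetilde f),\qquad \mathfrak M_0=\inf_{\widetilde q}\sup_{f\in\mathcal F}\mathbb E\,R(p_f,\widetilde q).$$

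In $\mathfrak M$, the estimator takes values in $\mathcal F$. In $\mathfrak M_0$, the estimator is arbitrary and the data are drawn from $p_f$. Randomization is allowed in both. Clearly $\mathfrak M_0\le\mathfrak M\le\mathfrak L$.

Let $d$, $\tau$ and $\mathcal S$ depend on $n$. We call LASER *uniformly persistent* if $\mathfrak L\to0$.

## 3. Interactions of Any Order

We first replace the factor $\tau^2s$ in (1) by $\tau^{3/2}D$, at the cost of a separate term for the ridge part.

**Theorem 1.** *If $\tau\log d\le n/\log^6n$, then*

$$\mathfrak L\le C\left(D\sqrt{\frac{\tau^3\log d}{n}}+\sqrt{\frac{s\tau}{n}}\right).$$

The next theorem shows that the power $\tau^{3/2}$ cannot be lowered at any order $r$.

**Theorem 2.** *If $\min(\tau,k)\ge C_0D$ and $n\le\tau k^{2-\epsilon}$, then*

$$\mathfrak M\ge c\min\left\{\tau,\sqrt{\frac{\tau^3\log k}{n}}\right\}.$$

In the construction, most observations reward curvature in one coordinate, so any good fit must use nearly all of the radius. These observations do not indicate which interactions should receive it. That choice is decided by a rare event of probability of order $1/\tau$, on which the loss is of order $\tau^2$. The effective sample size is therefore $n/\tau$. Together, the two theorems give the threshold.

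**Corollary 1.** *Suppose that $D$ is bounded and $n^{1/3+\epsilon}\le k\le d\le n^{2/3}$. Then*

$$\mathfrak L\to0\iff\mathfrak M\to0\iff\tau=o\big((n/\log d)^{1/3}\big).$$

## 4. Pairwise Nonparametric Graphical Models

In this section, $r=2$ and $\mathcal S=\{\{1\},\dots,\{d\}\}$, so that $s=k=d$ and $D=1$. Put $\alpha=3/(2m-2)$, and note that $\alpha\le1/2$.

### 4.1 Upper and Lower Bounds

The term $\sqrt{d\tau/n}$ in Theorem 1 does not fully use the smoothness of the main effects. To improve it, we must control second derivatives, although the curvature of the risk involves only first derivatives. Bonis et al. (2026) do this by interpolation when the density is bounded above and below. We have no such assumption, and we obtain a substitute from the optimality conditions for the oracle (Lemma 3).

**Theorem 3.** *If $\tau\log d\le n/\log^6n$, then for every $\eta\in[(\log d)/n,1]$,*

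$$\mathfrak L\le C\left(\sqrt{\frac{\tau^3\log d}{n}}+\tau\eta+\frac{d\eta^{-\alpha}}{n}+\tau\sqrt{\frac{\eta^{-\alpha}\log d}{n}}\right).$$

Theorem 2 uses a misspecified model and restricts the estimator to $\mathcal F$. For larger $d$, neither feature is needed.

**Theorem 4.** *Let $\tau\le n$.*

*(i) We have $\mathfrak M_0\ge c\min\{\tau,(d\tau^\alpha/n)^{1/(1+\alpha)}\}$.*

*(ii) If $d\ge C_0$ and $n\tau\le d^{2-\epsilon}$, then $\mathfrak M_0\ge c\min\{\tau,\sqrt{\tau^3\log d/n}\}$.*

The graphs in part (ii) are stars. One strong edge confines the center to narrow wells. A perturbation of its score then has little effect on its distribution, which hides the remaining edges.

### 4.2 Minimax Rate and Persistency

**Corollary 2.** *(a) If $n\ge C_0$, $\tau\le n^{1-\epsilon}$ and $(n\tau)^{1/2+\epsilon}\le d\le n\tau$, then*

$$\mathfrak M_0\asymp\mathfrak M\asymp\mathfrak L\asymp\sqrt{\frac{\tau^3\log d}{n}}+\tau^{\frac3{2m+1}}\Big(\frac dn\Big)^{\frac{2m-2}{2m+1}}.$$

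*(b) If $d\ge n^{1/3+\epsilon}$, then each of $\mathfrak L\to0$ and $\mathfrak M\to0$ is equivalent to*

$$\tau^3\log d=o(n)\qquad\text{and}\qquad d\tau^\alpha=o(n).\tag{3}$$

*If $d\ge n^{2/3+\epsilon}$, then $\mathfrak M_0\to0$ is also equivalent to (3).*

In the range of part (a), LASER is rate optimal, and misspecification costs only a constant factor. When $d\le n^{5/6}$, the first condition in (3) implies the second. For example, if $d=n^{2/5}$, then (1) allows radii up to $n^{1/20}$, whereas the true threshold is $n^{1/3}$, both up to logarithms. If $d=n^{3/4}$, then (1) allows no radius $\tau\ge1$, and the threshold for all estimators is $(n/\log d)^{1/3}$.

## 5. Discussion

We have identified the largest radius for which layer-wise score matching is uniformly persistent in high dimensions. Several cases remain open. We do not determine the threshold when $d$ is below $n^{1/3}$. Our matching lower bounds for arbitrary estimators concern pairwise models, and they identify the threshold only for $d\ge n^{2/3+\epsilon}$. We also do not claim that the dependence on $D$ in Theorem 1 is sharp.

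## Appendix A. Proof of Theorem 1

Write $P$ and $P_n$ for population and sample means. Define

$$\Gamma(u,v)=\sum_jw(x_j)\partial_ju\,\partial_jv,\qquad \Gamma(u)=\Gamma(u,u),\qquad Lu=\sum_j\partial_j\big(w(x_j)\partial_ju\big),$$

so that $S(\cdot,f)=\Gamma(f)/2-Lf$. Let $u_{\mathcal S}$ and $u_{\mathcal A}$ be the sums of the components of $u$ in $\mathcal S$ and $\mathcal A$, and let $N_j(u)=\sum_{J\ni j}\|u_J\|$. Sobolev embedding gives $|\partial_ju|+|\partial_j^2u|\le CN_j(u)$. For $f\in\mathcal F$, the constraint and the Cauchy–Schwarz inequality give

$$\sum_jN_j(f_{\mathcal S})^2\le rD\tau,\qquad\sum_jN_j(f_{\mathcal A})\le r\tau,\qquad\sum_jN_j(f)^2\le CD\tau^2.\tag{4}$$

The class $\mathcal F$ is convex and weakly compact, so the population risk has a minimizer $f^*$ over it. Put

$$\ell(u)=\Gamma(f^*,u)-Lu,\qquad Z(u)=(P-P_n)\ell(u),\qquad\Xi=\sup_{u\in\mathcal F-f^*}\{P\Gamma(u)-2P_n\Gamma(u)\}.$$

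For $u\in\mathcal F-f^*$, we have $P\ell(u)\ge0$ and $\mathcal E_p(f^*+u)=P\ell(u)+P\Gamma(u)/2$. For $u=\widehat f-f^*$, we also have $P_n\ell(u)+P_n\Gamma(u)/2\le0$. Hence

$$\tfrac12\mathcal E_p(\widehat f)\le P\ell(u)+\tfrac14P\Gamma(u)\le Z(u_{\mathcal S})+Z(u_{\mathcal A})+\tfrac14\Xi.\tag{5}$$

**The gradient of the oracle.** Since $f^*_{\mathcal S}\in\mathcal F$, we have $P\ell(-f^*_{\mathcal A})\ge0$. That is, $P\Gamma(f^*,f^*_{\mathcal A})\le PLf^*_{\mathcal A}\le C\tau$. Therefore

$$P\Gamma(f^*)\le C\tau+P\Gamma(f^*,f^*_{\mathcal S})\le C\tau+\tfrac12P\Gamma(f^*)+\tfrac12P\Gamma(f^*_{\mathcal S}).$$

By (4), it follows that

$$P\Gamma(f^*)\le CD\tau.\tag{6}$$

**Upper bound for $Z$.** Let $v_j=P[w(X_j)(\partial_jf^*)^2]$. On $\mathcal H_J$, the functional $g\mapsto\ell(g)(X)$ has norm at most $CD\tau$. Its mean squared norm is at most $\sigma_J^2=C(1+\sum_{j\in J}v_j)$. By (6),

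$$\max_J\sigma_J^2\le CD\tau,\qquad\sum_{J\in\mathcal S}\sigma_J^2\le C(s+D^2\tau).$$

Let $Z_J$ be the restriction of $Z$ to $\mathcal H_J$. Lemma 1 and the bound $\mathbb E\|Z_J\|^2\le\sigma_J^2/n$ give

$$\mathbb E|Z(u_{\mathcal A})|\le2\tau\,\mathbb E\max_{J\in\mathcal A}\|Z_J\|\le C\sqrt{\frac{D\tau^3\log d}{n}}+\frac{CD\tau^2\log d}{n},\tag{7}$$

$$\mathbb E|Z(u_{\mathcal S})|\le2\sqrt\tau\Big(\sum_{J\in\mathcal S}\mathbb E\|Z_J\|^2\Big)^{1/2}\le C\sqrt{\frac{s\tau+D^2\tau^2}{n}}.\tag{8}$$

**Upper bound for $\Xi$.** For each $j$, the class $\{\sqrt{w(x_j)}\,\partial_ju:N_j(u)\le1\}$ is uniformly bounded by $C$. At any $n$ points, the supremum of its Rademacher process is the largest of at most $d^r$ norms of averages of bounded, independent, centered Hilbert space vectors. By Lemma 1, its Rademacher complexity is at most $C\sqrt{\log d/n}$.

Apply Lemma 2 with $\delta=1/(nd)$, take a union bound over $j$, and use homogeneity. With probability at least $1-1/n$, every $u$ satisfies

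$$P\Gamma(u)\le2P_n\Gamma(u)+\frac{C\log d\,\log^3n}{n}\sum_jN_j(u)^2.$$

By (4), we always have $\Xi\le CD\tau^2$. Thus

$$\mathbb E\,\Xi\le\frac{CD\tau^2\log d\,\log^3n}{n}\le CD\sqrt{\frac{\tau^3\log d}{n}},\tag{9}$$

where the last step uses $\tau\log d\le n/\log^6n$. The same step absorbs the second term in (7). Substituting (7)–(9) into (5) proves the theorem. ∎

## Appendix B. Proof of Theorem 2

We first prove the bound for a finite family of discrete distributions, using the last expression in (2), and smooth them at the end. Let

$$q=r-1,\qquad\gamma=a/\tau,\qquad\theta=c_2\min\{1,\sqrt{\tau\log k/n}\}.$$

We choose $a$ small, then $C_1$ large, then $c_2$ small, and finally $C_0$ large. The unnumbered constants $c$ and $C$, and those in $O(\cdot)$, do not depend on these choices. We take $C_0\ge a^{-2}$, so that $\sqrt{D\tau}\le a\tau$.

**An extremal function.** For $z\in\{0,1\}^q$, define $\Lambda_z(g)=\partial_1^2g(1/2,z)$ on $\mathcal H_{[r]}$. Testing on products of univariate functions shows that these functionals are linearly independent. The reflections $x_i\mapsto1-x_i$ are isometries, so the functionals have a common norm $\nu$. By strict convexity, there is $\nu'<\nu$ such that the average of any two or more distinct $\Lambda_z$ has norm at most $\nu'$.

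Let $g_0$ be the unit vector with $\Lambda_0=\nu\langle g_0,\cdot\rangle$. It is even about $x_1=1/2$, so $\partial_1g_0(1/2,\cdot)=0$.

Put $\varepsilon_i=1-2z_i$, and expand functions of $z$ in the Walsh basis $\prod_{i\in I}\varepsilon_i$. The Gram matrix of the $\Lambda_z$ has entries $\nu\Lambda_{z\oplus z'}(g_0)$, where $\oplus$ is addition modulo two. Its eigenvalues are $2^q\nu$ times the Walsh coefficients of $z\mapsto\Lambda_z(g_0)$. The matrix is positive definite, so all these coefficients are positive.

By Taylor expansion, we can fix $t_0\in(1/2,1)$ such that all Walsh coefficients of $z\mapsto\partial_1g_0(t_0,z)$ are positive. Let $A(g)$ be the constant coefficient of $z\mapsto\partial_1g(t_0,z)$, and let $B(g)$ be the sum of its coefficients of degree one. These are bounded linear functionals with

$$A(g_0)>0,\qquad B(g_0)>0.\tag{10}$$

**The distributions.** Assume $1\in V$. Let $U$ be the set of other variables that share a member of $\mathcal S$ with variable 1. Call the elements of $W=V\setminus(U\cup\{1\})$ leaves. Since $|U|\le rD$, we have $|W|\ge k/2$.

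Take $G=q\lceil C_1/\theta\rceil$ disjoint groups of leaves, each of size $Q=\lfloor|W|/G\rfloor$. The assumption on $n$ gives $1/\theta\le c_2^{-1}k^{1-\epsilon/2}$. Hence $Q\ge k^{\epsilon/3}$ when $k\ge C_0$.

For a set $T$ containing one leaf from each group, define $P_T$ as follows. Coordinates that are not mentioned equal zero.

- *Common event*, with probability $1-\gamma$: $X_1=1/2$, and the coordinates in $U$ are independent and uniform on $\{0,1\}$.
- *Rare event*, with probability $\gamma$: $X_1=t_0$, and the leaves are independent in $\{0,1\}$. The sign $\varepsilon_j=1-2X_j$ has mean $-\theta$ for $j\in T$, and mean zero for the other leaves.

Write $\mathbb E_{\rm com}$ and $\mathbb E_T$ for expectations given the common and rare events. Write $\mathbb E_0$ for $\mathbb E_T$ with $\theta=0$, and $\mathcal E_T$ for the excess risk under $P_T$. Since $w=w'=0$ at 0 and 1, and $w'(1/2)=0$,

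$$P_TS(\cdot,f)=\frac{1-\gamma}{16}\mathbb E_{\rm com}\Big[\tfrac12(\partial_1f)^2-\partial_1^2f\Big]+\gamma\,\mathbb E_T\Big[\tfrac12w(t_0)(\partial_1f)^2-\partial_1(w\partial_1f)\Big].\tag{11}$$

Let $\beta_T(f)=\sum_{j\in T}N_j(f_{\mathcal A})$. We claim that there is $c_1>0$ such that

$$f\in\mathcal F,\quad\beta_T(f)\le c_1\tau\quad\Longrightarrow\quad\mathcal E_T(f)\ge ca\theta\tau.\tag{12}$$

In proving this, we may assume $\mathcal E_T(f)\le a\tau$.

**The shape of a good fit.** Consider the components $f_J$ with $1\in J\in\mathcal A$. Regard those with $J\cap U=\emptyset$ as elements of $\mathcal H_{[r]}$, by listing their leaves in increasing order, and let $\bar g$ be their sum. Let $\beta$ be the sum of the norms of the others. Then $\|\bar g\|+\beta\le\tau$, and

$$\mathbb E_{\rm com}\partial_1^2f\le\nu\langle\bar g,g_0\rangle+\nu'\beta+C\sqrt{D\tau}.$$

The rare-event term in (11) is at least $-Ca$. On the other hand, the function $\tau g_0$, placed on variable 1 and any $q$ leaves, has risk at most $-(1-\gamma)\nu\tau/16+Ca\tau$. Since $\mathcal E_T(f)\le a\tau$, we obtain

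$$\nu\langle\bar g,g_0\rangle+\nu'\beta\ge(\nu-Ca)\tau.$$

It follows that $\beta\le Ca\tau$ and $\|\bar g-\tau g_0\|\le C\sqrt a\,\tau$. Put $M=\mathbb E_0\partial_1f=A(\bar g)+O(a\tau)$. For small $a$, (10) gives

$$c\tau\le M\le C\tau,\qquad c\tau\le B(\bar g)\le C\tau.\tag{13}$$

**A better fit.** Split $T$ into $G/q$ disjoint ordered $q$-tuples. For the $i$th tuple, define $f^{(i)}$ from $f$ as follows. In every component with $1\in J\in\mathcal A$, replace the leaf arguments, in order, by the initial entries of that tuple. Let $f^\circ$ be the average of the $f^{(i)}$. The triangle inequality shows that $f^\circ\in\mathcal F$.

All leaves vanish on the common event, so $f$ and $f^\circ$ have the same first term in (11). Under $\mathbb E_0$ the leaves are exchangeable. Hence $\partial_1f$ and $\partial_1f^\circ$ have the same mean under $\mathbb E_0$, as do the second derivatives in $x_1$. Passing from $\mathbb E_0$ to $\mathbb E_T$ changes the contribution of a component by at most $C\theta$ times its norm, and only if the component meets $T$. Consequently,

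$$\big|\mathbb E_T\,\partial_1\big(w\partial_1(f-f^\circ)\big)\big|\le C\theta\tau,\qquad\mathbb E_T(\partial_1f)^2\ge(\mathbb E_T\partial_1f)^2\ge M^2-C\theta\tau\beta_T(f).$$

The Walsh expansion gives

$$\mathbb E_T\partial_1f^\circ=M-\theta B(\bar g)+O(\theta^2\tau+\theta\beta).$$

The ridge components containing variable 1 involve no leaf. Thus, on the rare event, the variables $\partial_1f^{(i)}$ are independent and bounded by $C\tau$. The variance of $\partial_1f^\circ$ is therefore at most $C\tau^2/G$. For small $a$ and $c_2$, (13) yields

$$\mathbb E_T(\partial_1f^\circ)^2\le M^2-c\theta\tau^2+C\theta\tau^2/C_1.$$

Substituting into (11), we obtain

$$\mathcal E_T(f)\ge P_TS(\cdot,f)-P_TS(\cdot,f^\circ)\ge\gamma\theta\tau^2\Big(c-\frac{C\beta_T(f)}\tau-\frac C{C_1}-\frac C\tau\Big).$$

This proves (12).

**The set $T$ cannot be located.** Draw $T$ uniformly. For a leaf $j$, let

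$$H_j=\prod_{i:X_{i1}=t_0}(1-\theta\varepsilon_{ij}),\qquad H=\max_j\max(H_j,H_j^{-1}).$$

The likelihood is proportional to $\prod_{j\in T}H_j$. For $j$ in a group, the posterior probability that $j\in T$ is $H_j/\sum_{j'}H_{j'}$, where the sum is over that group. This is at most $H^2/Q$.

Let $b=16/\epsilon$. Since $|\mathbb E_T\varepsilon_j|\le\theta\le1/2$, Taylor expansion gives $\mathbb E_T(1-\theta\varepsilon_j)^{\pm b}\le1+C\theta^2$. Thus $\mathbb EH_j^{\pm b}\le\exp(Cn\gamma\theta^2)\le k$ for small $c_2$, and

$$\mathbb EH^2\le(2k^2)^{2/b}\le2k^{\epsilon/4}.$$

By (4), every estimator $\widetilde f$ with values in $\mathcal F$ satisfies

$$\mathbb E\beta_T(\widetilde f)\le r\tau\,\mathbb EH^2/Q\le2r\tau k^{-\epsilon/12}\le c_1\tau/2.$$

Markov's inequality and (12) give $\mathbb E\,\mathcal E_T(\widetilde f)\ge ca\theta\tau$.

**Smoothing.** Replace $X$ by $(1-h)X+h\xi$. Here $\xi$ is independent of $X$, and its density is the square of a smooth function with compact support in $(0,1)^d$. The resulting densities belong to $\mathcal P$.

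For fixed $d$ and $\tau$, the losses $S(\cdot,f)$, $f\in\mathcal F$, are equicontinuous. The excess risks therefore converge to $\mathcal E_T$ as $h\to0$, uniformly in $f$ and $T$. An estimator based on the smoothed data is a randomized estimator based on the original data. Hence $\mathfrak M\ge ca\theta\tau$, as required. ∎

## Appendix C. Proof of Theorem 3

We keep (5), (7) and (9), with $u=\widehat f-f^*$, and improve the bound on $Z(u_{\mathcal S})=\sum_jZ(u_j)$.

Since $\Omega(0)<\tau$, there is a Lagrange multiplier $\lambda\ge0$ with $-P\ell\in\lambda\,\partial\Omega(f^*)$ and $\lambda(\Omega(f^*)-\tau)=0$. In particular,

$$P\ell(g)=-2\lambda\langle f_j^*,g\rangle\qquad\text{for }g\in\mathcal H_{\{j\}}.\tag{14}$$

Every $\zeta\in\partial\Omega(f^*)$ satisfies $\Omega(f^*+u)\ge\Omega(f^*)+\zeta(u)+\sum_j\|u_j\|^2$. Hence

$$\lambda\sum_j\|u_j\|^2\le P\ell(u).\tag{15}$$

Let $c_0\le1$ be the constant in Lemma 3. Fix $c_1\le1/4$ such that $N_j(f^*)\le c_1$ implies $\|\partial_jf^*\|_\infty\le c_0$. Call $j$ *light* if $N_j(f^*)\le c_1$, and *heavy* otherwise.

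**Heavy coordinates.** By (4), there are at most $C\tau$ heavy coordinates. By (6), their values of $\sigma_{\{j\}}^2$ sum to at most $C\tau$. As in (8),

$$\mathbb E\sum_{j\text{ heavy}}|Z(u_j)|\le C\tau/\sqrt n.\tag{16}$$

**Light coordinates.** Let $j$ be light, and put $\bar\eta=\eta+\lambda$. Every $v\in H^{m-1}[0,1]$ equals $g'$ for some $g\in\mathcal H_{\{j\}}$ with $\|g\|\le2\|v\|_{H^{m-1}}$. For this $g$, we have $\ell(g)=wv\,\partial_jf^*-(wv)'$. By (14), the law of $X_j$ satisfies the hypothesis of Lemma 3 with parameter $\bar\eta$.

Equip $\mathcal H_{\{j\}}$ with the Hilbert norm given by

$$|g|_j^2=P[w(X_j)g'(X_j)^2]+\bar\eta\|g\|^2.$$

By Lemma 3, the squared dual norm of $g\mapsto\ell(g)(X)$ is at most $C/\eta$ and has mean at most $C\eta^{-\alpha}$. Let $B_j$ be the dual norm of $Z$ on this space. Using Lemma 1 and $(\log d)/n\le\eta\le1$, we get

$$\mathbb EB_j^2\le\frac{C\eta^{-\alpha}}n,\qquad\mathbb E\max_{j\text{ light}}B_j\le C\sqrt{\frac{\eta^{-\alpha}\log d}n}.\tag{17}$$

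Let $\delta_j^2=P[w(X_j)(\partial_ju)^2]$, so that $\sum_j\delta_j^2=P\Gamma(u)$. Since $u_j'=\partial_ju-\partial_ju_{\mathcal A}$,

$$|Z(u_j)|\le B_j|u_j|_j\le B_j\big(\delta_j+CN_j(u_{\mathcal A})+\sqrt{\bar\eta}\,\|u_j\|\big).$$

Sum over light $j$, and use Young's inequality, (4), (15) and $\sum_j\|u_j\|^2\le4\tau$. This gives

$$\sum_{j\text{ light}}|Z(u_j)|\le\tfrac18P\Gamma(u)+\tfrac12P\ell(u)+2\tau\eta+C\sum_{j\text{ light}}B_j^2+C\tau\max_{j\text{ light}}B_j.$$

The first two terms are half of the middle expression in (5), so they can be absorbed. Taking expectations and applying (7), (9), (16) and (17) completes the proof. ∎

## Appendix D. Proof of Theorem 4

We use the methods of Assouad and Fano (Tsybakov, 2009, Chapter 2).

**Part (i).** This is the usual construction from disjoint bumps. Let $\phi\ne0$ be smooth, supported in $(0,1)$, odd about $1/2$, and bounded by one. Put

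$$d'=\min(d,\lfloor n\tau\rfloor),\qquad K=\big\lfloor(n\tau/d')^{1/(2m+1)}\big\rfloor,\qquad\delta^2=c_2K/n.$$

Since $\tau\le n$, we have $1\le K\le n$. For $0\le l<K$, let $\phi_l(t)=\phi(2K(t-1/4)-l)$. For signs $\omega=(\omega_{jl})$, define

$$f_\omega(x)=\delta\sum_{j\le d'}\sum_l\omega_{jl}\phi_l(x_j).$$

For small $c_2$, we have $\Omega(f_\omega)\le Cd'\delta^2K^{2m}\le\tau$. Each $p_{f_\omega}$ is a product of densities with values in $[e^{-2},e^2]$, and the normalizing constants do not depend on $\omega$.

Let $R_{jl}(\omega,q)$ be the part of $R(p_{f_\omega},q)$ that comes from the $j$th summand and from $x_j\in\operatorname{supp}\phi_l$. Suppose that $\omega$ and $\omega'$ differ only at $(j,l)$. The two densities are then within a constant factor of each other. Thus, for every $q$,

$$R_{jl}(\omega,q)+R_{jl}(\omega',q)\ge c\delta^2\int(\phi_l')^2\ge c\delta^2K.$$

The Kullback–Leibler divergence between the two samples is at most $Cn\delta^2/K=Cc_2$. For small $c_2$, their total variation distance is at most $1/2$. Averaging over $\omega$ and summing over $(j,l)$ gives $\mathfrak M_0\ge cd'K^2\delta^2=cc_2d'K^3/n$. This is the stated bound, since $3/(2m+1)=\alpha/(1+\alpha)$.

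**Part (ii).** Let $\kappa=c_1\tau$. For $\theta=(\theta_3,\dots,\theta_d)$ with $\|\theta\|_1\le\kappa$, define

$$f_\theta(x)=-\kappa\sin(2\pi x_1)\sin(2\pi x_2)-\cos(2\pi x_1)\,y_\theta(x),\qquad y_\theta(x)=\sum_{j\ge3}\theta_j\sin(2\pi x_j).$$

Fix $c_1$ small enough that $f_\theta\in\mathcal F$. Write $p_\theta=p_{f_\theta}$ and $H_\theta=p_\theta/p_0$, and let $\mathbb E_0$ denote expectation under $p_0$.

*Information.* Under $p_0$, the variable $Y=\cos(2\pi X_1)$ is symmetric and independent of $y_\theta$. Integrating over a square of side $c\kappa^{-1/2}$ about $(1/4,1/4)$ shows that the normalizing constant of $p_0$ is at least $ce^\kappa/\kappa$. Since $\sin a\sin b\le1-(\cos^2a+\cos^2b)/2$,

$$\mathbb E_0e^{\kappa Y^2/4}\le C\kappa\Big(\int_0^1e^{-\kappa\cos^2(2\pi t)/4}\,dt\Big)^2\le C.$$

Hence $\mathbb E_0e^{zY}\le e^{Cz^2/\kappa}$ for all real $z$. By Hoeffding's lemma, $y_\theta$ is sub-Gaussian with variance proxy $\|\theta\|_2^2$. By Jensen's inequality, $\mathbb E_0e^{Yy_\theta}\ge1$. Therefore, if $\|\theta\|_2^2/\kappa$ is below a small constant,

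$$\mathbb E_0H_\theta^2\le\mathbb E_0e^{2Yy_\theta}\le\mathbb E_0e^{Cy_\theta^2/\kappa}\le\exp(C\|\theta\|_2^2/\kappa).\tag{18}$$

In particular, $\mathrm{KL}(p_\theta\,\|\,p_0)\le C\|\theta\|_2^2/\kappa$.

*Separation.* Put

$$\Delta=w(x_1)(\partial_1f_\theta-\partial_1f_{\theta'})^2=4\pi^2w(x_1)\sin^2(2\pi x_1)\,y_{\theta-\theta'}^2.$$

The density of $X_1$ under $p_0$ is an increasing function of $|\sin(2\pi x_1)|$. So $\mathbb E_0\sin^4(2\pi X_1)$ is at least its value $3/8$ under the uniform law. Also $w(t)\ge c\sin^2(2\pi t)$. Thus

$$\mathbb E_0\Delta\ge c\|\theta-\theta'\|_2^2,\qquad(\mathbb E_0\Delta^2)^{1/2}\le C\|\theta-\theta'\|_2^2.$$

For every $q$, it follows that

$$\begin{aligned}R(p_\theta,q)+R(p_{\theta'},q)&\ge\tfrac14\mathbb E_0[\min(H_\theta,H_{\theta'})\Delta]\\&\ge\tfrac14\mathbb E_0\big[(1-|H_\theta-1|-|H_{\theta'}-1|)\Delta\big]\ge c\|\theta-\theta'\|_2^2.\end{aligned}\tag{19}$$

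The last step uses the Cauchy–Schwarz inequality and (18). It holds when $\|\theta\|_2^2/\kappa$ and $\|\theta'\|_2^2/\kappa$ are below a small constant.

*Packing.* We use a sparse packing, as in the regression lower bounds of Raskutti et al. (2011). Let

$$\delta=c_2\min\{1,\sqrt{\tau\log d/n}\},\qquad G=\lfloor\kappa/\delta\rfloor.$$

For small $c_2$, we have $\kappa/(2\delta)\le G\le Cc_2^{-1}\sqrt{n\tau}$. Hence $G\le d^{1-\epsilon/3}$ when $d\ge C_0$. By the Varshamov–Gilbert bound for sets of fixed size (Massart, 2007, Lemma 4.10), there is a family of $G$-subsets $T\subseteq\{3,\dots,d\}$ whose pairwise symmetric differences have size at least $G/2$, and whose log cardinality is at least $cG\log(d/G)$. The latter is at least $cG\log d$, with $c$ independent of $c_2$.

Take $\theta=\delta\mathbf 1_T$. Then $\|\theta\|_1\le\kappa$ and $\|\theta\|_2^2/\kappa\le c_2$, so (18) and (19) apply. Moreover,

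$$n\,\mathrm{KL}(p_\theta\,\|\,p_0)\le CnG\delta^2/\tau\le Cc_2^2G\log d.$$

For small $c_2$, Fano's inequality shows that every estimator of a uniformly drawn $T$ errs with probability at least $1/2$. Apply this to the estimator that minimizes $R(p_\theta,\widetilde q)$ over the family. By (19), $\mathfrak M_0\ge cG\delta^2\ge c\tau\delta$. ∎

## Appendix E. Proofs of Corollaries 1 and 2

**Corollary 1.** Suppose that $\tau^3\log d=o(n)$. Since $s\le Dd\le Dn^{2/3}$, Theorem 1 gives $\mathfrak L\to0$. Conversely, suppose that $\tau^3\log d/n$ is bounded away from zero along a subsequence. Along it, $\tau\to\infty$, $\log k\asymp\log d$, and eventually $n\le\tau k^{2-\epsilon}$. By Theorem 2, $\mathfrak M$ does not tend to zero. ∎

**Corollary 2(a).** The assumptions imply $n\tau\le d^{2-\epsilon}$, so Theorem 4 gives the lower bound. For the upper bound, take $\eta=(d/(n\tau))^{1/(1+\alpha)}$ in Theorem 3. This is allowed for large $n$, since $1\ge\eta\ge d/(n\tau)\ge n^{\epsilon-1}$.

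The second and third terms in Theorem 3 both equal $(d\tau^\alpha/n)^{1/(1+\alpha)}$. If $\eta^{-\alpha}\le\tau$, the fourth term is at most the first. Otherwise, it is at most $\eta^{-\alpha}\sqrt{\tau\log d/n}$. This is at most the third term, because $d^2\ge n\tau\log d$ for large $n$. ∎

**Corollary 2(b).** Under (3), take $\eta=\gamma/\tau$ in Theorem 3, for a fixed $\gamma\in(0,1)$. Then $\limsup\mathfrak L\le C\gamma$, and hence $\mathfrak L\to0$.

Conversely, note that $\mathfrak M_0$ is nondecreasing in $\tau$. If $\mathfrak M_0\to0$, then Theorem 4(i) at radius $\min(\tau,n)$ gives $d\min(\tau,n)^\alpha=o(n)$. In particular $d=o(n)$, and it remains to prove $\tau^3\log d=o(n)$. If $\mathfrak M\to0$ and $d\ge n^{1/3+\epsilon}$, this follows from Theorem 2, as in Corollary 1. If $\mathfrak M_0\to0$ and $d\ge n^{2/3+\epsilon}$, it follows from Theorem 4(ii) at radius $\min(\tau,n^{1/3})$. ∎

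## Appendix F. Auxiliary Results

The first lemma follows from Bernstein's inequality in Hilbert space and a union bound.

**Lemma 1** (Pinelis, 1994). *For $l\le M$, let $\bar\xi_l$ be an average of $n$ independent centered vectors in a separable Hilbert space. Suppose that each vector has norm at most $b$ and mean squared norm at most $\sigma^2$. Then*

$$\mathbb E\max_{l\le M}\|\bar\xi_l\|\le C\Big(\sigma\sqrt{\frac{\log(2M)}n}+\frac{b\log(2M)}n\Big).$$

The second is Theorem 1 of Srebro et al. (2010) for the squared loss, followed by Young's inequality.

**Lemma 2** (Srebro et al., 2010). *Let $\mathcal G$ be a class of functions bounded by $b$, whose Rademacher complexity at any $n$ points is at most $\mathfrak R_n$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$Pg^2\le2P_ng^2+C\big(\mathfrak R_n^2\log^3n+b^2\log(1/\delta)/n\big).$$

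The last lemma is an interpolation inequality for measures that approximately satisfy an integration by parts identity. The measure may be discrete, and most of its mass may lie on the boundary. In the statement and proof, $\|\cdot\|$ is the norm of $H^{m-1}[0,1]$.

**Lemma 3.** *There is $c_0\in(0,1]$ with the following property. Let $\eta>0$, and let $\mu$ be a probability measure on $[0,1]$ such that*

$$\Big|\int(wv)'\,d\mu\Big|\le c_0\int w|v|\,d\mu+\eta\|v\|\qquad\text{for all }v\in H^{m-1}[0,1].\tag{20}$$

*Then there is a function $K\le C/\eta$, with $\int K\,d\mu\le C(1+\eta^{-\alpha})$, such that for all $v$ and $x$,*

$$\big(|wv|+|(wv)'|\big)^2(x)\le K(x)\Big(\int wv^2\,d\mu+\eta\|v\|^2\Big).\tag{21}$$

*Proof.* Let $\rho(x)=x(1-x)$, so that $w=\rho^2$. Fix a small constant $t_*\le1/8$. For $0<t\le t_*$, put

$$\chi_t=\frac\rho{\rho+t},\qquad\kappa(t)=\int\chi_t\,d\mu,$$

and note that $\rho\le\chi_t\le1$.

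By Sobolev embedding, (21) always holds with $K=C\rho^2/\eta$. If $\kappa(t_*)t_*^{2m-2}\le\eta$, this choice has $\int K\,d\mu\le C$, and we are done. Otherwise, by continuity, there is $t<t_*$ with $\kappa(t)t^{2m-2}=\eta$. Write $\chi=\chi_t$ and $\kappa=\kappa(t)$. Since $\kappa\le1$, we have $t^{-3}\le\eta^{-\alpha}$. Fix $v$, and put

$$I=\int_0^1wv^2\,dx,\qquad E=I+t^{2m-2}\|v\|^2.$$

*Pointwise bounds.* Let $x\le1/2$. The Sobolev and Poincaré inequalities, rescaled to $[x,x+2t]$, give

$$v(x)^2+t^2v'(x)^2\le C\Big(t^{-1}\int_{x+t}^{x+2t}v^2+t^{2m-3}\|v\|^2\Big)\le\frac{CE}{t(\rho(x)+t)^2}.$$

The second step uses $\rho\ge(\rho(x)+t)/4$ on $[x+t,x+2t]$. The case $x\ge1/2$ is symmetric. Since $|w'|\le2\rho$, we obtain

$$\big(|wv|+|(wv)'|\big)^2\le Ct^{-3}\chi E,\qquad wv^2\le CE/t.\tag{22}$$

*A test function.* Let $z_t=\int_0^1\chi\,dx\in[1/6,1]$, and define

$$\Psi(x)=\int_0^x\big(wv^2-I\chi/z_t\big).$$

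Then $\Psi(0)=\Psi(1)=0$. Integrating from the nearer endpoint and using (22),

$$|\Psi|\le CE\min(1,\rho/t)\le C\chi E.$$

We have $\Psi'=\rho\varphi$, where $\varphi=\rho v^2-I/(z_t(\rho+t))$. Since $H^{m-1}[0,1]$ is an algebra, $\|\varphi\|\le C(\|v\|^2+t^{-m}I)$. Moreover,

$$\frac{\Psi(x)}{x^2}=\int_0^1y(1-yx)\varphi(yx)\,dy,\qquad\|\varphi(y\,\cdot)\|\le y^{-1/2}\|\varphi\|.$$

By Minkowski's inequality, $\Psi/w$ has norm at most $C\|\varphi\|$ in $H^{m-1}[0,2/3]$. The same holds on $[1/3,1]$ by symmetry. Thus $\|\Psi/w\|\le C(\|v\|^2+t^{-m}I)$.

Apply (20) to $\Psi/w$. Since $\eta t^{-m}=\kappa t^{m-2}$, this gives

$$\kappa I\le\int wv^2\,d\mu+Cc_0\kappa E+C\eta\|v\|^2+Ct^{m-2}\kappa I.$$

The constants here do not depend on $c_0$ or $t_*$, and $\kappa E=\kappa I+\eta\|v\|^2$. For small $c_0$ and $t_*$, we conclude that

$$\kappa E\le C\Big(\int wv^2\,d\mu+\eta\|v\|^2\Big).$$

By (22), inequality (21) holds with $K=Ct^{-3}\chi/\kappa$, whose integral is $Ct^{-3}\le C\eta^{-\alpha}$. Taking the minimum of this function and $C\rho^2/\eta$ completes the proof. ∎

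## References

Peter L. Bartlett, Shahar Mendelson, and Joseph Neeman. $\ell_1$-regularized linear regression: persistence and oracle inequalities. *Probability Theory and Related Fields*, 154:193–224, 2012.

Thomas Bonis, Thanh Mai Pham Ngoc, and Viet Chi Tran. Optimal score function estimation via derivative constraints. arXiv:2606.19084, 2026.

Xinyuan Fan, Rui Feng, Chenlei Leng, and Weichi Wu. Weighted score matching on bounded domains: Nonparametric density estimation and interaction graph recovery. arXiv:2610.39335, 2026.

Eitan Greenshtein and Ya'acov Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli*, 10(6):971–988, 2004.

Aapo Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6:695–709, 2005.

Aapo Hyvärinen. Some extensions of score matching. *Computational Statistics & Data Analysis*, 51(5):2499–2512, 2007.

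Eric Janofsky. Learning high-dimensional graphical models with regularized quadratic scoring. arXiv:1809.05638, 2018.

Frederic Koehler, Alexander Heckett, and Andrej Risteski. Statistical efficiency of score matching: The view from isoperimetry. In *International Conference on Learning Representations*, 2023.

Lina Lin, Mathias Drton, and Ali Shojaie. Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics*, 10(1):806–854, 2016.

Pascal Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

Garvesh Raskutti, Martin J. Wainwright, and Bin Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10):6976–6994, 2011.

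Pradeep Ravikumar, John Lafferty, Han Liu, and Larry Wasserman. Sparse additive models. *Journal of the Royal Statistical Society, Series B*, 71(5):1009–1030, 2009.

Devin Smedira, Abhijith Jayakumar, Sidhant Misra, Marc Vuffray, and Andrey Y. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168, 2026.

Nathan Srebro, Karthik Sridharan, and Ambuj Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.

Bharath Sriperumbudur, Kenji Fukumizu, Arthur Gretton, Aapo Hyvärinen, and Revant Kumar. Density estimation in infinite dimensional exponential families. *Journal of Machine Learning Research*, 18(57):1–59, 2017.

Kean Ming Tan, Junwei Lu, Tong Zhang, and Han Liu. Layer-wise learning strategy for nonparametric tensor product smoothing spline regression and graphical models. *Journal of Machine Learning Research*, 20:1–38, 2019.

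Alexandre B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
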